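# A maximum principle and overshoot bounds for total-variation image super-resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Total-variation (TV) denoising never leaves the intensity range of its input. We ask when TV super-resolution has the same property, and by how much it can fail. We study discrete isotropic TV with periodic boundaries and a nonnegative blur of unit mass. Every minimizer stays in the range of the data once the regularization parameter α exceeds the contrast times an explicit width of the blur. A threshold independent of the image size exists if and only if the blur has a finite first moment. Without decimation, the best threshold equals the mean width of the blur up to absolute constants. For a finitely supported blur, the worst-case overshoot is bounded over all α and all image sizes if and only if the aliased power spectrum of the blur has no zero. Otherwise it grows at least like 1/α, and some blurs attain this order. Under scale-invariant hypotheses on the blur, the bound is also independent of the magnification.

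**Keywords:** single image super-resolution; total variation; maximum principle; ringing; box constraints; nonlocal perimeter

## 1 Introduction

Single image super-resolution (SISR) estimates a high-resolution (HR) image $x$ from one low-resolution (LR) observation $y$. Reconstruction-based methods start from the model

$$y=\Phi Hx+v, \tag{1.1}$$

where $H$ is a blur, $\Phi$ keeps every $d$th pixel in each direction, and $v$ is noise. With the TV prior,ᵃ one solves

$$\min_x\ J(x):=\frac12\|y-\Phi Hx\|^2+\alpha\|x\|_{\mathrm{TV}},\qquad \alpha>0. \tag{1.2}$$

TV zooming was studied in [1, 2]. Zhao *et al.* [3] gave a fast alternating direction method for (1.2). Gao *et al.* [4] proposed a proximal symmetric variant, FSR-SADMM, motivated in part by the ringing that a mismatched periodic boundary condition can cause.

This leaves a more basic question about the image that these methods compute. *Can a minimizer of (1.2) be brighter than the brightest LR pixel, and if so, by how much?* Such overshoot is the simplest measurable form of ringing.

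For denoising, where $\Phi H=I$, there is no overshoot, because truncating $x$ to the range of $y$ increases neither term of $J$ [5]. Under blur, truncation can increase the fidelity term, and bounds on the intensity are usually imposed as constraints [6, 7]. The closest theory known to us is that of Bredies, Iglesias and Mercier [8]. In the continuous setting they prove that minimizers are bounded for general linear operators, and uniformly so for small noise under a source condition and a suitable parameter choice. Those bounds do not confine the minimizer to the range of the data.

We obtain the following answers for periodic boundaries and nonnegative blurs of unit mass.

1. If $\alpha>\ell\,(\max y-\min y)$, where $\ell$ is the explicit constant (2.5), then every minimizer lies between $\min y$ and $\max y$ (Theorem 3.1).
2. A threshold valid for all image sizes exists exactly when the blur has a finite first moment. For $d=1$, the constant $\ell$ is optimal up to an absolute factor for every such blur (Theorem 3.2).
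3. For a finitely supported blur, either the overshoot is at most a fixed multiple of the contrast for all $\alpha$ and all sizes, or its worst case is at least of order $1/\alpha$. The zeros of one trigonometric polynomial decide which case occurs (Theorems 4.1–4.3).

In particular, decimation can remove unbounded overshoot. For the Gaussian blur used in [3], the overshoot is unbounded at $d=1$ and bounded at $d=4$.

Section 2 fixes the notation. Section 3 treats the maximum principle and Section 4 the size of the overshoot. Section 5 applies the results to common blurs, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Optimality condition of (1.2)

Let $n=dm$. HR images are functions on $\Omega=(\mathbb Z/n\mathbb Z)^2$, and LR images are functions on $\Gamma=(\mathbb Z/m\mathbb Z)^2$. We also regard both as periodic functions on $\mathbb Z^2$. The blur is a function $h\ge0$ on $\mathbb Z^2$ with $\sum_ah_a=1$. With $K=\Phi H$, we set

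$$(Kx)_k=\sum_{a\in\mathbb Z^2}h_ax_{dk+a},\qquad (Ax)_j=(x_{j+e_1}-x_j,\ x_{j+e_2}-x_j),\qquad \|x\|_{\mathrm{TV}}=\sum_{j\in\Omega}|(Ax)_j|. \tag{2.1}$$

Norms without a subscript are Euclidean. The set $dk+\operatorname{supp}h$ is the *footprint* of the LR pixel $k$.

Since $K1=1$, the function $J$ is coercive, and its minimizers form a nonempty convex set. For a minimizer $x$, put $q=(y-Kx)/\alpha$. There is a vector field $p$ such that

$$K^Tq=A^Tp,\qquad |p_j|\le1,\qquad p_j\cdot(Ax)_j=|(Ax)_j|. \tag{2.2}$$

Consequently,

$$\langle y-Kx,K\phi\rangle\le\alpha\|\phi\|_{\mathrm{TV}}\quad\text{for every HR image }\phi. \tag{2.3}$$

### 2.2 Some notations

Adding a constant to $y$ adds it to the minimizers, and multiplying $(y,\alpha)$ by a positive number multiplies them by that number. We therefore measure overshoot for data in $[0,1]$. For fixed $h$ and $d$, define

$$\Lambda_m(\alpha)=\sup\Big\{\max_j\operatorname{dist}(x_j,[0,1]):\ y\in[0,1]^\Gamma,\ x\text{ solves (1.2)}\Big\},\qquad \alpha_m^*=\sup\{\alpha:\Lambda_m(\alpha)>0\}, \tag{2.4}$$

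with $\sup\emptyset=0$. Put $\Lambda=\sup_m\Lambda_m$ and $\alpha^*=\sup_m\alpha^*_m$.

Let $X,X'$ be independent random points of $\mathbb Z^2$ with law $h$. The *mean width* of the blur is $w=\mathbb E|X-X'|_1$. With $r$ ranging over $(\mathbb Z/d\mathbb Z)^2$, let

$$\ell_1=\max_r\sum_{j\equiv r\ (\mathrm{mod}\ d)}\Pr\{X_2=j_2,\ \min(X_1,X_1')\le j_1<\max(X_1,X_1')\},\qquad \ell=\ell_1+\ell_2, \tag{2.5}$$

where $\ell_2$ is defined by exchanging the coordinates. The probabilities in (2.5) add up to $\mathbb E|X_1-X_1'|$ over all $j\in\mathbb Z^2$. Hence $w/d^2\le\ell\le w$.

We also write $|z|_{(n)}=\operatorname{dist}(z_1,n\mathbb Z)+\operatorname{dist}(z_2,n\mathbb Z)$, and

$$\mu_n=\mathbb E|X|_{(n)},\qquad \theta=\min\{\ell,2\mu_n\}.$$

For $E\subset\Omega$, let $P(E)$ be the number of $j\in E$ for which $j+e_1\notin E$ or $j+e_2\notin E$. It is positive unless $E=\emptyset$ or $E=\Omega$.

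The first lemma adapts to $K$ the classical comparison between nonlocal and local perimeters. See [9], and [10] for the role of the first moment in nonlocal isoperimetric problems.

**Lemma 2.1** *For every $E\subset\Omega$, we have $\|1_E\|_{\mathrm{TV}}\le4P(E)$ and*

$$\langle K1_E,K1_{E^c}\rangle\le\theta P(E). \tag{2.6}$$

*Proof* A periodic row enters $E$ as often as it leaves $E$. So at most $2P(E)$ horizontal edges join $E$ to $E^c$. The same holds for vertical edges, which proves the first assertion.

Next,

$$\langle K1_E,K1_{E^c}\rangle=\frac12\sum_{k\in\Gamma}\mathbb E\,|1_E(dk+X)-1_E(dk+X')|. \tag{2.7}$$

Join $X$ to $X'$ by a horizontal segment followed by a vertical one, and apply the triangle inequality along this path. The path uses the edge $(j,j+e_1)$ with the probability written in (2.5). As $k$ runs over $\Gamma$, the point $dk+j$ runs once over the residue class of $j$ in $\Omega$. Thus horizontal edges contribute at most $\frac12\ell_1\cdot2P(E)$. Since $X$ and $X'$ are exchangeable, vertical edges contribute at most $\ell_2P(E)$.

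Alternatively, enlarge the sum in (2.7) from the points $dk$ to all of $\Omega$, and use

$$\sum_{j\in\Omega}|1_E(j+z)-1_E(j)|\le2P(E)|z|_{(n)}.$$

This bounds (2.7) by $P(E)\,\mathbb E|X-X'|_{(n)}\le2\mu_nP(E)$. □

We also need the standard discrete Poincaré inequality.

**Lemma 2.2** *For every $s\times s$ square $Q\subset\mathbb Z^2$ and every image $u$,*

$$\sum_{i,j\in Q}|u_i-u_j|\le s^3\sum_{j\in Q}|(Au)_j|. \tag{2.8}$$

*Proof* Use the same two-segment paths. Each edge of $Q$ is used by at most $s^3/2$ ordered pairs, and $|(Au)_j|_1\le2|(Au)_j|$. □

## 3 Maximum principle

### 3.1 A sufficient condition

We call a nonempty proper subset $E\subset\Omega$ a *summit* of $x$ at height $t$ if $x=t$ on $E$ and $x<t$ at every pixel of $E^c$ adjacent to $E$. The following lemma compares the gain and the cost of lowering a summit.

**Lemma 3.1** *Let $E$ be a summit of $x$ at height $t$. Suppose that $J(x-\varepsilon1_E)\ge J(x)$ for all small $\varepsilon>0$. Then*

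$$\alpha P(E)\le\langle K1_E,y-Kx\rangle. \tag{3.1}$$

*Suppose further that $y_k\le t$ for each $k$ whose footprint meets $E$, and that $x\ge t-\delta$ on these footprints, where $\delta\ge0$. Then $\alpha\le\theta\delta$.*

*Proof* We examine $|(A(x-\varepsilon1_E))_j|$ in two cases.

(I) $j\notin E$. A component of the gradient changes only if the corresponding neighbor lies in $E$. That component is positive and decreases, so the norm does not increase for small $\varepsilon$.

(II) $j\in E$. Here $(Ax)_j=-(b_1,b_2)$, with $b_i>0$ if $j+e_i\notin E$ and $b_i=0$ otherwise. If both vanish, nothing changes. Otherwise the right derivative of the norm at $\varepsilon=0$ is

$$-\frac{b_1+b_2}{\sqrt{b_1^2+b_2^2}}\le-1.$$

The derivative of the TV term is therefore at most $-\alpha P(E)$. That of the fidelity term is $\langle K1_E,y-Kx\rangle$. This proves (3.1).

Under the further assumptions, $(K1_E)_k>0$ implies

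$$y_k-(Kx)_k\le(K(t-x))_k\le\delta\,(K1_{E^c})_k.$$

Then (3.1) and (2.6) give $\alpha P(E)\le\delta\theta P(E)$. □

The lemma applies to every minimizer, for every $\alpha$. A summit at least as bright as all the LR pixels that see it must be accompanied by a drop of at least $\alpha/\theta$ within their footprints. When the data have low contrast, convexity rules out such a drop.

**Theorem 3.1** *Let $y_-=\min y$ and $y_+=\max y$. If $\alpha>\theta(y_+-y_-)$, and in particular if $\alpha>\ell(y_+-y_-)$, then every minimizer of (1.2) satisfies*

$$y_-\le x_j\le y_+\quad\text{for all }j\in\Omega. \tag{3.2}$$

*Proof* Choose $\eta>0$ with $\alpha>\theta(y_+-y_-+2\eta)$. Let $x$ be any minimizer of $J$ over the cube $\mathcal C=[y_--\eta,y_++\eta]^\Omega$.

If $x$ is constant, it equals the mean of $y$ and satisfies (3.2). Suppose it is not constant and $t=\max x>y_+$. Then $E=\{x=t\}$ is a summit, and $x-\varepsilon1_E\in\mathcal C$ for small $\varepsilon$. Lemma 3.1 with $\delta=y_+-y_-+2\eta$ contradicts the choice of $\eta$. Thus $x\le y_+$. Applying this to $(-x,-y)$ gives $x\ge y_-$.

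Every minimizer over $\mathcal C$ therefore satisfies (3.2). It lies in the interior of $\mathcal C$, so by convexity it solves (1.2). If another solution of (1.2) violated (3.2), the segment joining the two would contain a minimizer in $\mathcal C$ that violates (3.2). We have just excluded this. □

Above the threshold, any box constraint containing the range of $y$ is redundant. Hence any convergent solver for (1.2), including FSR-SADMM, also solves the box-constrained problem.

### 3.2 A necessary condition

To bound the threshold from below, we first derive a linear inequality from the absence of overshoot.

**Lemma 3.2** *If $\Lambda_m(\alpha)=0$, then every HR image $\phi$ satisfies*

$$\|K\phi\|_1-\|K^TK\phi\|_1\le2\alpha\|\phi\|_{\mathrm{TV}}. \tag{3.3}$$

*Proof* Take $y=\frac12+\frac12\operatorname{sign}(K\phi)$ and a minimizer $x$. Then $\|x-\frac12\|_\infty\le\frac12$, and (2.3) gives

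$$\alpha\|\phi\|_{\mathrm{TV}}\ge\tfrac12\|K\phi\|_1-\langle x-\tfrac12,K^TK\phi\rangle\ge\tfrac12\|K\phi\|_1-\tfrac12\|K^TK\phi\|_1.\qquad\square$$

Let $\pi_r=\Pr\{X\equiv r\ (\mathrm{mod}\ d)\}$. For $\pi_r>0$, let $X^r$ have the law of $X$ conditioned on this event. Define a symmetric random vector $Z$ by choosing $r$ with probability $\pi_r$ and subtracting two independent copies of $X^r$. Put $\bar w=\mathbb E|Z|_1$.

Both terms of this difference have unconditional law $h$, so the triangle inequality gives $\bar w\le2w$. Moreover, $\bar w=w$ when $d=1$, and $\bar w>0$ exactly when two distinct footprints in $\mathbb Z^2$ overlap.

**Lemma 3.3** *Let $n$ be even and $\Lambda_m(\alpha)=0$. If $S_N$ is a sum of $N$ independent copies of $Z$, then*

$$\mathbb E|S_N|_{(n)}-2\,\mathbb E|X-X'|_{(n)}\le8N\alpha d^2. \tag{3.4}$$

*Proof* Let $f$ be the $n$-periodic square wave equal to $1$ on $\{0,\dots,n/2-1\}$ and to $-1$ on the rest of a period. For an integer random variable $Y$, put

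$$f_Y(s)=\mathbb Ef(s+Y),\qquad D(Y)=\sum_{s=0}^{n-1}\big(1-|f_Y(s)|\big).$$

All random summands below are independent. Jensen's inequality gives $D(Y+W)\ge D(Y)$.

Let $Y'$ be an independent copy of $Y$. The functions $f$ and $f(\cdot+z)$ differ at $2\operatorname{dist}(z,n\mathbb Z)$ points per period. Hence $\sum_s(1-f_Y(s)^2)=4\,\mathbb E\operatorname{dist}(Y-Y',n\mathbb Z)$. Since $1-|u|\le1-u^2\le2(1-|u|)$ for $|u|\le1$,

$$2\,\mathbb E\operatorname{dist}(Y-Y',n\mathbb Z)\le D(Y)\le4\,\mathbb E\operatorname{dist}(Y-Y',n\mathbb Z). \tag{3.5}$$

Take $\phi_j=f_Y(j_1+\tau)$. Then $\|\phi\|_{\mathrm{TV}}\le4n$, and

$$(K\phi)_k=f_{Y+X_1}(dk_1+\tau),\qquad (K^TK\phi)_j=\pi_rf_{Y+X_1-X^r_1}(j_1+\tau)\quad\text{for }j\equiv r.$$

Average (3.3) over $\tau=0,\dots,n-1$. Each residue class has $m^2$ pixels and $n^2/m^2=d^2$, so

$$\sum_r\pi_rD(Y+X_1-X_1^r)-D(Y+X_1)\le8\alpha d^2. \tag{3.6}$$

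Apply (3.6) with $Y=-(X_1^{r_1}+\dots+X_1^{r_i})$ for $i=0,\dots,N-1$. Average over independent classes $r_1,\dots,r_N$ with law $\pi$, and add. The sum telescopes to

$$\sum_{r_1,\dots,r_N}\pi_{r_1}\cdots\pi_{r_N}\,D\Big(X_1-\sum_{i=1}^NX_1^{r_i}\Big)-D(X_1)\le8N\alpha d^2.$$

Removing the summand $X_1$ does not increase the first term. By (3.5),

$$2\,\mathbb E\operatorname{dist}((S_N)_1,n\mathbb Z)-4\,\mathbb E\operatorname{dist}(X_1-X_1',n\mathbb Z)\le8N\alpha d^2.$$

Adding the same inequality for the second coordinate and dividing by two gives (3.4). □

**Theorem 3.2**

*(i) If $0<w<\infty$, then*

$$\frac{\bar w^2}{144\,w\,d^2}\le\alpha^*\le\ell. \tag{3.7}$$

*In particular, $w/144\le\alpha^*\le w$ when $d=1$.*

*(ii) For every $h$ and $d$, there is a constant $C$ such that, for all even $n=dm$,*

$$\frac{\mu_n}{64d^2}-C\le\alpha_m^*\le2\mu_n. \tag{3.8}$$

*Consequently, $\alpha^*<\infty$ if and only if $\sum_a|a|h_a<\infty$.*

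*Proof* Both upper bounds follow from Theorem 3.1.

(i) We may assume $\bar w>0$. Let $\alpha>\alpha^*$ and let $n\to\infty$ in (3.4). Then $\mathbb E|S_N|_1-2w\le8N\alpha d^2$.

For independent uniform signs $\epsilon_i$ and real $z_i$, the Khintchine inequality with Szarek's constant [11] gives

$$\mathbb E\Big|\sum_{i=1}^N\epsilon_iz_i\Big|\ge\Big(\frac12\sum_iz_i^2\Big)^{1/2}\ge\frac1{\sqrt{2N}}\sum_i|z_i|.$$

As $Z$ is symmetric, applying this to each coordinate yields $\mathbb E|S_N|_1\ge\sqrt{N/2}\,\bar w$. Choose $N=\lceil32w^2/\bar w^2\rceil$, which is at most $36w^2/\bar w^2$ because $\bar w\le2w$. We obtain $2w\le8N\alpha d^2$, and (3.7) follows.

(ii) Choose $\kappa$ such that $\Pr\{|Z|_1>\kappa\}\le1/64$ and $\Pr\{|X^r|_1\le\kappa\}\ge1/2$ whenever $\pi_r>0$. Restricting to the event that the second term of $Z$ has norm at most $\kappa$ gives $\mathbb E|Z|_{(n)}\ge\mu_n/2-\kappa$.

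Take $N=32$, and let $F_i$ be the event that the $i$th summand $Z^{(i)}$ is the only one with $\ell^1$-norm above $\kappa$. These events are disjoint, and $|S_{32}|_{(n)}\ge|Z^{(i)}|_{(n)}-31\kappa$ on $F_i$. The other 31 summands all have norm at most $\kappa$ with probability at least $1/2$. Therefore

$$\mathbb E|S_{32}|_{(n)}\ge16\big(\mathbb E|Z|_{(n)}-\kappa\big)-31\kappa\ge8\mu_n-63\kappa.$$

For $\alpha>\alpha^*_m$, inequality (3.4) now gives $4\mu_n-63\kappa\le256\alpha d^2$, which proves (3.8). The last assertion follows because $\mu_n\to\mathbb E|X|_1\in[0,\infty]$. □

### 3.3 Related models

Periodicity entered the sufficient condition through the edge count in Lemma 2.1. It is unnecessary when the TV term has a coarea formula.

Let $\mathcal O\subset\mathbb R^2$ be a bounded connected Lipschitz domain, let $\Sigma$ be a bounded domain, and let $K:L^2(\mathcal O)\to L^2(\Sigma)$ be bounded and linear. By [8, Propositions 1 and 2], for $y\in L^2(\Sigma)$ every minimizer of

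$$\tfrac12\|y-Kx\|^2_{L^2(\Sigma)}+\alpha|Dx|(\mathcal O) \tag{3.9}$$

belongs to $L^\infty(\mathcal O)$.

**Theorem 3.3** *Suppose that $K$ preserves nonnegativity, that $K1=1$, and that $\langle K1_E,K1_{\mathcal O\setminus E}\rangle\le\vartheta\operatorname{Per}(E;\mathcal O)$ for all sets $E$ of finite perimeter. If $y_-\le y\le y_+$ and $\alpha>\vartheta(y_+-y_-)$, then every minimizer of (3.9) satisfies $y_-\le x\le y_+$ almost everywhere.*

*Proof* Choose $\eta>0$ with $\alpha>\vartheta\delta$, where $\delta=y_+-y_-+\eta$. Let $x$ minimize (3.9) subject to $y_--\eta\le x\le y_++\eta$. Such an $x$ exists by compactness in $BV$.

Put $u=\max(x-y_+,0)$ and $E_t=\{x>t\}$. The coarea formula gives $|D(x-\varepsilon u)|(\mathcal O)=|Dx|(\mathcal O)-\varepsilon|Du|(\mathcal O)$ for $0<\varepsilon<1$. For $t>y_+$, we have $y-Kx\le K(y_+-x)\le\delta K1_{\mathcal O\setminus E_t}$. Minimality therefore yields

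$$\alpha|Du|(\mathcal O)\le\langle Ku,y-Kx\rangle=\int_{y_+}^\infty\langle K1_{E_t},y-Kx\rangle\,dt\le\vartheta\delta\,|Du|(\mathcal O).$$

So $u$ is constant. If it were positive, $x$ would be a constant above $y_+$, and the constant $y_+$ would have lower energy. Thus $x\le y_+$, and similarly $x\ge y_-$.

By convexity, $x$ minimizes (3.9) among all bounded functions. Every unconstrained minimizer is bounded, so the segment argument of Theorem 3.1, carried out in $L^\infty$, finishes the proof. □

For example, let $K$ average over unit squares that tile $\mathcal O$. Hadwiger's inequality $4|E\cap Q|\,|Q\setminus E|\le\operatorname{Per}(E;Q)$ for a unit square $Q$ [12] gives $\vartheta=1/4$. The proof of Theorem 3.3 also applies to anisotropic TV on any finite connected graph.

## 4 Size of the overshoot

We return to (2.1) and allow any $\alpha>0$. Let $\hat h(\xi)=\sum_ah_ae^{ia\cdot\xi}$ and $c_k=d^2\sum_ah_ah_{a+dk}$. The *aliased power spectrum* is

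$$\sigma(\omega)=\sum_{\nu}\Big|\hat h\Big(\frac{\omega+2\pi\nu}d\Big)\Big|^2=\sum_{k\in\mathbb Z^2}c_ke^{ik\cdot\omega}=d^2\sum_r\Big|\sum_{k\in\mathbb Z^2}h_{r+dk}e^{ik\cdot\omega}\Big|^2, \tag{4.1}$$

where $\nu$ and $r$ run over $\{0,\dots,d-1\}^2$. It is continuous and even, and $\sigma(0)\ge1$. The operator $d^2KK^T$ is the convolution with symbol $\sigma$, a fact that also underlies the closed-form solver of [3]. Put $\sigma_0=\min\sigma$.

### 4.1 A uniform bound

For an integer $R\ge1$ and a number $B\ge1$, consider the scale-invariant conditions

$$\operatorname{supp}h\subset\{0,\dots,Rd-1\}^2,\qquad\max_ah_a\le\frac B{d^2},\qquad\sum_{j\in\mathbb Z^2}|(Ah)_j|\le\frac Bd. \tag{4.2}$$

Translating $h$ only translates the minimizers. So every finitely supported blur may be assumed to satisfy (4.2) for some $R$ and $B$.

The square in (4.2) contains $R^2$ points of each residue class, and each of its rows carries mass at most $RB/d$. Hence

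$$\pi_r\le BR^2/d^2,\qquad \ell\le2BR^3/d. \tag{4.3}$$

We localize with an exponential weight, in the spirit of maximum-norm estimates for least-squares projections [13]. For $L\ge1$ and $j_0\in\mathbb Z^2$, let $\chi_j=\exp(-|j-j_0|_1/(Ld))$. With sums over $\mathbb Z^2$, define

$$T=\frac1d\sum_j\chi_j|(Ax)_j|,\qquad U=\frac1{d^2}\sum_j\chi_j|x_j|,\qquad V=\sum_k\chi_{dk}|(Kx)_k|.$$

**Lemma 4.1** *Assume (4.2), and let $x$ be a minimizer. There is $C_0=C_0(R,B)\ge1$ such that*

$$T\le\frac1d\sum_k\chi_{dk}\,q_k(Kx)_k+\frac{C_0}L\Big(1+\frac{\|q\|_\infty}d\Big)U,\qquad U\le C_0(V+T). \tag{4.4}$$

*Proof* Here $C$ depends only on $R$ and $B$. If $|i-j|_1\le2Rd$, then $\chi_i\le C\chi_j$ and $|\chi_i-\chi_j|\le C|i-j|_1\chi_j/(Ld)$.

Identity (2.2) holds on all of $\mathbb Z^2$, so we may test it against the summable function $\chi x$. The two resulting sums are equal, and they satisfy

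$$\sum_jp_j\cdot(A(\chi x))_j\ge dT-\frac{Cd}LU,$$

$$\sum_kq_k(K(\chi x))_k\le\sum_k\chi_{dk}q_k(Kx)_k+\frac CL\|q\|_\infty\sum_{k,a}h_a\chi_{dk+a}|x_{dk+a}|.$$

The last double sum is at most $BR^2U$ by (4.3). This proves the first inequality.

Let $Q_k=dk+\{0,\dots,Rd-1\}^2$. For $j\in Q_k$,

$$|x_j|\le|(Kx)_k|+\frac B{d^2}\sum_{i\in Q_k}|x_i-x_j|.$$

By Lemma 2.2,

$$\frac1{d^2}\sum_{j\in Q_k}|x_j|\le R^2|(Kx)_k|+\frac{BR^3}d\sum_{j\in Q_k}|(Ax)_j|.$$

Multiply by $\chi_{dk}$ and sum over $k$. Each pixel lies in exactly $R^2$ of the squares $Q_k$, so the second inequality follows. □

To pass from averages to pixel values, we show that the highest summit fills a fixed fraction of some block. Density estimates of this kind are used for continuous level sets in [8, 14].

**Theorem 4.1** *Assume (4.2) and $\sigma_0\ge\gamma>0$. There is $C=C(R,B,\gamma)$ such that $\Lambda(\alpha)\le C$ for all $\alpha>0$. The constant is independent of $\alpha$, of the image size, and of $d$.*

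*Proof* All constants in this proof depend only on $R$, $B$ and $\gamma$. Let $y\in[0,1]^\Gamma$, and let $x$ be a minimizer. We may assume that $x$ is not constant.

(I) *The residual.* We have $0\le c_k\le B$, and $c_k=0$ unless $|k|_\infty<R$. Thus $1/\sigma$ has $C^2$-norm at most $C$. By the Cauchy–Schwarz inequality and Parseval's identity, its Fourier coefficients have $\ell^1$-norm at most $C$. Hence $(d^2KK^T)^{-1}$ has norm at most $C$ on $\ell^\infty(\Gamma)$ for every $m$.

By (2.2) and (4.2),

$$|(KK^Tq)_k|=\Big|\sum_j(Ah)_{j-dk}\cdot p_j\Big|\le\frac Bd.$$

Therefore

$$\|q\|_\infty\le Cd. \tag{4.5}$$

(II) *Local averages.* From (4.4) and (4.5), $U\le CV+CU/L$. Fix $L$ large enough to absorb the last term. Then

$$U\le C\|Kx\|_\infty\quad\text{for every }j_0. \tag{4.6}$$

(III) *The highest summit.* Let $t=\max x$ and $E=\{x=t\}$. By (3.1), (4.3) and (4.5), there is $C_1\ge1$ with

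$$P(E)\le\langle K1_E,q\rangle\le C_1|E|/d.$$

Put $s=\max\{1,\lfloor d/(8C_1)\rfloor\}$, so that $d/(16C_1)\le s\le d$. We claim that $|E\cap Q|>s^2/2$ for some $s\times s$ square $Q$. This is clear if $s=1$.

If $s>1$ and the claim fails, Lemma 2.2 gives, for every such $Q$,

$$s^2|E\cap Q|\le2|E\cap Q|\,|Q\setminus E|\le s^3\sum_{j\in Q}|(A1_E)_j|.$$

Summing over all $n^2$ translates gives

$$|E|\le s\|1_E\|_{\mathrm{TV}}\le4sP(E)\le|E|/2,$$

a contradiction.

Choose $j_0$ in the square provided by the claim. On that square $\chi\ge e^{-2}$, so $|t|\le CU$. The same argument applies to $(-x,-y)$. By (4.6) and (4.5),

$$\|x\|_\infty\le C\|Kx\|_\infty=C\|y-\alpha q\|_\infty\le C(1+\alpha d).$$

This proves the theorem for $\alpha\le2BR^3/d$. For larger $\alpha$, Theorem 3.1 and (4.3) give $\Lambda(\alpha)=0$. □

### 4.2 Growth when the spectrum vanishes

The hypothesis $\sigma_0>0$ cannot be removed.

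**Theorem 4.2** *For every $h$ and $d$, and for $0<\alpha\le1/(16d^2)$,*

$$\Lambda(\alpha)\ge\frac1{6\max\{\sqrt{\sigma_0},\,16\alpha d^2\}}-\frac12. \tag{4.7}$$

*Hence, for finitely supported $h$, $\sup_\alpha\Lambda(\alpha)<\infty$ if and only if $\sigma$ has no zero.*

*Proof* Let $\omega\in\frac{2\pi}m\mathbb Z^2$ with $\lambda=\sqrt{\sigma(\omega)}>0$. Put

$$u_k=\cos(\omega\cdot k),\qquad y=\tfrac12(1+u),\qquad\phi=d^2\lambda^{-2}K^Tu.$$

Then $K\phi=u$, $\|K^Tu\|=\lambda\|u\|/d$ and $\|u\|\ge m/\sqrt2$. Since $\|A\|\le\sqrt8$, the Cauchy–Schwarz inequality gives

$$\|K^Tu\|_1\le m\lambda\|u\|,\qquad\|\phi\|_{\mathrm{TV}}\le\sqrt8\,md^2\|u\|/\lambda.$$

For a minimizer $x$, (2.3) reads $\frac12\|u\|^2\le\langle x-\frac12,K^Tu\rangle+\alpha\|\phi\|_{\mathrm{TV}}$. Dividing by $m\|u\|$, we get

$$\frac1{\sqrt8}\le\Big(\Lambda(\alpha)+\frac12\Big)\lambda+\frac{\sqrt8\,\alpha d^2}\lambda.$$

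As $m$ varies, the admissible frequencies are dense. So this inequality holds for every positive value $\lambda$ of $\sqrt\sigma$. Because $\sigma(0)\ge1$, one such value is $\lambda=\max\{\sqrt{\sigma_0},16\alpha d^2\}$. For this value the last term is at most $1/(2\sqrt8)$, and (4.7) follows from $2\sqrt8<6$.

The final assertion combines (4.7) with Theorem 4.1. □

The order $1/\alpha$ in (4.7) cannot be increased in general.

**Theorem 4.3** *Let $d=1$, and let $h$ be finitely supported. Suppose that the zero set $\mathcal N$ of $\hat h$ in $(\mathbb R/2\pi\mathbb Z)^2$ is finite and nonempty, and that $|\hat h(\omega)|\ge c\operatorname{dist}(\omega,\mathcal N)$ for some $c>0$. Then $\Lambda(\alpha)=\Theta(1/\alpha)$ as $\alpha\to0$.*

*Proof* The lower bound is (4.7). Constants below depend only on $h$. Put

$$\mathcal M_L(u)=\sup_{j_0}L^{-2}\sum_je^{-|j-j_0|_1/L}|u_j|.$$

The Appendix shows that, for bounded $u$ and $L\ge1$,

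$$\|u\|_\infty\le C_2\,\mathcal M_L(u)+C_2L\|Ku\|_\infty, \tag{4.8}$$

and that the same holds with $K^T$ in place of $K$.

Let $y\in[0,1]^\Gamma$ and $\alpha\le1$, and let $x$ be a minimizer. Put $\rho=y-Kx$ and $M=\max\{1,\|\rho\|_\infty\}$. Substituting $q=\rho/\alpha$ and $Kx=y-\rho$ in (4.4) gives

$$\frac\alpha{C_0}U+\sum_j\chi_j\rho_j^2\le2\sum_j\chi_j(1+|\rho_j|)+\frac{2C_0M}LU.$$

Take $L=4C_0^2M/\alpha$, and use $2|\rho|\le\rho^2/2+2$ and $\sum_j\chi_j\le CL^2$. We obtain $\alpha U+\sum_j\chi_j\rho_j^2\le CL^2$ for every $j_0$. Hence

$$\mathcal M_L(\rho)\le C,\qquad\mathcal M_L(x)\le C/\alpha.$$

Fix $\delta=\min\{1,1/(8C_2)\}$, and let $\alpha\le\delta$. Then $L'=\delta M/\alpha$ lies in $[1,L]$, and $\mathcal M_{L'}(\rho)\le(L/L')^2\mathcal M_L(\rho)\le C$. By (2.2), $\|K^T\rho\|_\infty\le4\alpha$. So (4.8) for $K^T$ at scale $L'$ gives $\|\rho\|_\infty\le C+M/2$.

It follows that $M\le C$, and thus $L\le C/\alpha$ and $\|Kx\|_\infty\le C$. Applying (4.8) to $x$ at scale $L$ gives $\|x\|_\infty\le C/\alpha$. □

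## 5 Examples

**Block averages.** Let $h$ be uniform on a $d\times d$ square. Then $\sigma\equiv1$, and (4.2) holds with $R=1$ and $B=4$. Also $\ell_i=d^{-3}\max_{t\in\mathbb Z}2t(d-t)\le1/(2d)$. So there is no overshoot for $\alpha>1/d$. For all $\alpha$, $m$ and $d$, the overshoot is below one absolute constant.

**A fixed sensor at growing magnification.** Let $g\in BV(\mathbb R^2)$ be a bounded probability density supported in $[0,R]^2$. Let $h_a$ be its integral over $(a+[0,1]^2)/d$. Then (4.2) holds uniformly in $d$, and $c_k\to\langle g,g(\cdot+k)\rangle$ as $d\to\infty$. If the limiting polynomial in (4.1) is strictly positive, Theorem 4.1 bounds the overshoot uniformly for large $d$.

Moreover, $w\le2Rd$, and for each $k\ne0$,

$$\bar w\ge d\Pr\{Z=dk\}\ge\frac{d\,c_k}{BR^2}.$$

If $\langle g,g(\cdot+k)\rangle>0$ for some $k\neq0$, then (3.7) and (4.3) give $\alpha^*=\Theta(1/d)$.

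**Uniform $s\times s$ blur.** In one variable, $\hat h$ vanishes exactly on $\frac{2\pi}s\mathbb Z\setminus2\pi\mathbb Z$. This set contains a coset of $\frac{2\pi}d\mathbb Z$ if and only if $d$ divides $s$ and $d<s$. The overshoot is therefore unbounded exactly when $d$ is a proper divisor of $s$. For the $9\times9$ blur, it is unbounded at $d=1,3$ and bounded at $d=2,4$.

**The Gaussian blur of [3].** Here $h_a\propto e^{-|a|^2/6}$ for $|a|_\infty\le4$. At frequency $3\pi/4$, the one-dimensional factor of $\hat h$ is a positive multiple of

$$1-\sqrt2\,(e^{-1/6}-e^{-3/2})-2e^{-8/3}\approx-0.02.$$

Thus $\hat h$ has a zero, and the overshoot is unbounded for $d=1$.

For $d=4$, the term $r=0$ in (4.1) is a positive multiple of $\prod_{i=1}^2(1+2e^{-8/3}\cos\omega_i)^2$, which never vanishes. The overshoot is then bounded. Evaluating (2.5) gives $\ell\approx0.267$. For a full-contrast image this is strong regularization, so at small $\alpha$ the relevant guarantees are Lemma 3.1 and Theorem 4.1.

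**A three-point blur.** Let $d=1$ and $h=1/3$ on $\{0,e_1,e_2\}$. The zeros of $\hat h$ are $\pm(2\pi/3,-2\pi/3)$, and its real Jacobian is invertible there. Theorem 4.3 gives $\Lambda(\alpha)=\Theta(1/\alpha)$.

**Diffraction tails.** Suppose that $\Pr\{|X|_1>t\}=\Theta(1/t)$, as for the Airy pattern of a circular aperture [15]. We have

$$\mathbb E\big[|X|_1;\ |X|_1\le n/2\big]\le\mu_n\le\mathbb E\min\{|X|_1,n\},$$

and both bounds are of order $\log n$. By (3.8), $\alpha_m^*=\Theta(\log n)$ for fixed $d$ and even $n\to\infty$. No fixed $\alpha$ prevents overshoot at all image sizes.

## 6 Conclusions

For periodic isotropic TV super-resolution with a nonnegative blur, two different features of the blur govern overshoot. Its first moment decides whether a maximum principle holds above a size-independent threshold. For finite support, the zeros of its aliased power spectrum decide whether the overshoot stays bounded as $\alpha\to0$.

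Two questions remain open. We have not treated the discrete isotropic TV with reflecting boundaries, which has neither the periodic edge count nor a coarea formula. When $\sigma$ vanishes, we have determined the exact growth of $\Lambda$ only under the hypotheses of Theorem 4.3.

## Appendix: Proof of (4.8)

*Proof* We use a standard dyadic decomposition. Let $\zeta$ be smooth, equal to $1$ near the origin, and supported in a ball so small that its translates by $\mathcal N$ are disjoint on the torus. Define sequences $\psi_L$ and $g_L$ by

$$\hat\psi_L(\omega)=\sum_{z\in\mathcal N}\zeta(L(\omega-z)),\qquad\hat g_L=\frac{1-\hat\psi_L}{\hat h},$$

where $\omega-z$ is represented in $[-\pi,\pi)^2$. Since $1=\hat\psi_L+\hat g_L\hat h$,

$$u_j=\sum_a\psi_L(a)u_{j+a}+\sum_ag_L(a)(Ku)_{j+a}.$$

Integration by parts gives $|\psi_L(a)|\le CL^{-2}(1+|a|/L)^{-3}$. Tiling $\mathbb Z^2$ by squares of side $\lceil L\rceil$ then bounds the first sum by $C\mathcal M_L(u)$.

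It remains to show that $\|g_L\|_1\le CL$. Write $L=2^NL_0$ with $1\le L_0<2$, and put $L_i=2^iL_0$. Then

$$\hat g_L=\hat g_{L_0}+\sum_{i=1}^N\frac{\hat\psi_{L_{i-1}}-\hat\psi_{L_i}}{\hat h}.$$

The first term is smooth uniformly in $L_0$, so $\|g_{L_0}\|_1\le C$.

The $i$th term is supported on a set of area $O(L_i^{-2})$ on which $|\hat h|\ge c'/L_i$. Its derivatives of order $\beta\le3$ are therefore $O(L_i^{1+\beta})$. Its Fourier coefficients are bounded by $CL_i^{-1}(1+|a|/L_i)^{-3}$ and have $\ell^1$-norm at most $CL_i$. Summing over $i$ gives $\|g_L\|_1\le CL$.

The symbol of $K^T$ is $\hat h(-\omega)$, which satisfies the same hypotheses. □

## Endnotes

ᵃ We read the isotropic TV of [3, 4] in the usual pixelwise sense [2], as written in (2.1).
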